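# The meta-problem for positive equality-free logic is undecidable on reducts of finitely bounded homogeneous structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky, Kozik, Madelaine, Martin and Wrona showed that model-checking positive equality-free logic on a fixed structure of finite signature is in Logspace unless some sentence *breaks* $\wedge$ or $\vee$, and is Pspace-hard if both are broken. They noted that this criterion is not constructive. We prove that it has no effective replacement on first-order reducts of finitely bounded homogeneous structures: no algorithm tells those whose problem is in Logspace from those whose problem is Pspace-complete. This holds for the reducts of one fixed ordered Ramsey structure and, when the homogeneous structure is part of the input, for digraphs. In both settings the number of quantifier alternations needed to break a connective has no computable bound, whereas one alternation suffices on finite structures.

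We also show that it is undecidable whether $\vee$ breaks on a given first-order reduct of seven matched copies of $(\mathbb Q;=)$. Here our examples are either NP-complete or Pspace-complete. Finally, for a family of reducts of the Random Graph considered by the same authors, the number of universal variables needed to break $\vee$ is a Ramsey number, up to an additive term smaller than the arity.

## 1 Introduction

Fix a relational structure $\mathcal B$, the template. Let $\mathrm{MC}(\mathcal B)$ be the problem of deciding whether $\mathcal B$ satisfies a given sentence built with $\forall,\exists,\wedge,\vee$, without negation or equality. Dropping $\vee$ gives the quantified constraint satisfaction problem, and dropping $\forall$ as well gives the constraint satisfaction problem (CSP). Madelaine and Martin [12] proved that, for finite $\mathcal B$, the problem is in Logspace, NP-complete, co-NP-complete or Pspace-complete. The four cases are distinguished by the surjective hyper-endomorphisms of $\mathcal B$. So the *meta-problem*, that of locating a given template in the classification, is decidable for finite templates.

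Bodirsky, Kozik, Madelaine, Martin and Wrona [3], building on [2], replaced the algebra by a condition that makes sense on every domain. A sentence *breaks* $\wedge$ or $\vee$ if its quantifier prefix fails to distribute over that connective. If nothing breaks, then $\mathrm{MC}(\mathcal B)$ is in Logspace. Breaking $\wedge$ gives NP-hardness, breaking $\vee$ gives co-NP-hardness, and breaking both gives Pspace-hardness. The authors point out that their condition comes with no procedure for testing it [3, Section 4]. They also give a reduct of the Random Graph on which their breaking sentence is as large as a Ramsey number [3, Section 6].

We ask how large breaking sentences must be, and whether the dichotomy can be made effective. The infinite templates studied in [3] are first-order reducts of finitely bounded homogeneous structures. These have finite presentations and decidable theories, so a breaking sentence can be found whenever one exists. Experience with CSPs suggests that the remaining case should be recognisable too. When the homogeneous structure is ordered and Ramsey, primitive positive and existential positive definability are decidable [4], and model-complete cores are computable [8].

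Our main result (Theorem 14) is that the meta-problem is undecidable even under the Ramsey assumption, and even when $\mathrm{MC}(\mathcal B)$ is promised to be either in Logspace or Pspace-complete. No complexity-theoretic hypothesis is needed. We may either fix the homogeneous structure and let the arity of the template grow, or let the homogeneous structure vary and take the template to be a digraph. One cannot fix both, as only finitely many templates would remain. The Logspace templates are not even recursively enumerable. Hence no notion of finite, algorithmically checkable certificate, algebraic or otherwise, can account for all of them.

The construction uses ordered free amalgamation classes. In the evaluation game, the existential player can be forced to keep her own moves inside a clique, and inside a clique such a class can express that a relation is functional. Her opponent uses this to lay a path through her earlier moves. Her next move must then tile a square whose side is that path. The least side of an untileable square determines exactly how many existential blocks a breaking sentence needs (Theorem 13).

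Tilings have served related purposes before. Braunfeld [5] forces them to appear when two finite structures are jointly embedded, and Larrauri [10] uses them for meta-problems of promise CSPs. Rydval [14] studies whether given bounds describe a homogeneous structure at all; ours always do.

We add two results on more familiar structures. First, the breaking of $\vee$ is undecidable on reducts of seven matched copies of $(\mathbb Q;=)$, and hence so is membership of $\mathrm{MC}(\mathcal B)$ in NP unless NP = Pspace (Theorem 18). Second, Ramsey numbers are unavoidable in the example of [3] (Proposition 5).

Section 2 collects what we need from [3]. Section 3 treats finite templates, for comparison. The lower bounds are in Section 4, and we close with some remarks. Two routine proofs are placed in the appendix.

## 2 Preliminaries

Signatures are finite and relational, and $[k]=\{1,\dots,k\}$. A countable structure is *homogeneous* if every isomorphism between finite substructures extends to an automorphism. It is *finitely bounded* if its *age*, the class of finite structures that embed into it, is the class of finite models of a universal sentence. A *first-order reduct* of $\mathcal G$ is a structure on the same domain whose relations are definable in $\mathcal G$. A *presentation* of a first-order reduct of a finitely bounded homogeneous structure consists of the universal sentence and quantifier-free definitions of the relations.

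By Fraïssé's theorem [9], a class of finite structures that is closed under isomorphism and substructures, and has amalgamation (also over the empty structure), is the age of a unique homogeneous structure $\mathcal G$, its *limit*. The limit has the *extension property*: every one-point extension of a finite substructure of $\mathcal G$ that lies in the class is realised in $\mathcal G$.

Unless stated otherwise, a sentence is positive, equality-free and of the form $Q\theta$, where $Q$ is a quantifier prefix and $\theta$ is quantifier-free. A *block* of $Q$ is a maximal run of like quantifiers. We view evaluation as a game in which Existential (she) and Universal (he) choose values in the order of $Q$. We often use the same letter for a variable and its value.

**Proposition 1** ([3, Proposition 2]). *If $\mathcal B$ is a first-order reduct of a finitely bounded homogeneous structure, then $\mathrm{MC}(\mathcal B)$ is in Pspace.*

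### 2.1 Breaking and duality

A sentence $Q(\theta_1\wedge\theta_2)$ *breaks $\wedge$* on $\mathcal B$ if it is false while $Q\theta_1$ and $Q\theta_2$ are true. A sentence $Q(\theta_1\vee\theta_2)$ *breaks $\vee$* if it is true while $Q\theta_1$ and $Q\theta_2$ are false. In [3] the $\theta_i$ may contain quantifiers. Renaming these apart and moving them into the prefix gives a breaking sentence in our sense. All our counts of variables and blocks refer to prenex sentences.

Complementing every relation of $\mathcal B$ exchanges $\forall$ with $\exists$, $\wedge$ with $\vee$, and truth with falsity. We refer to this as *duality* [3, Lemma 3].

**Lemma 2** ([3, Lemma 4]). *If $\wedge$ breaks on $\mathcal B$, then $\mathrm{MC}(\mathcal B)$ is NP-hard. If $\vee$ breaks, it is co-NP-hard. If both break, it is Pspace-hard. The reductions use logarithmic space.*

A proof is recalled in the appendix. The first part of the next lemma is also used in [3].

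**Lemma 3.** *Fix a template and a prefix $Q$.*

1. *If $Q(\theta_1\wedge\dots\wedge\theta_m)$ is false and every $Q\theta_i$ is true, then a sentence with prefix $Q$ breaks $\wedge$. The dual statement holds for $\vee$.*
2. *Suppose there is a set $X$ of assignments such that, for every $\theta$, the sentence $Q\theta$ is true iff some member of $X$ satisfies $\theta$. Then no sentence with prefix $Q$ breaks $\vee$.*

*Proof.* For (1), take the least $k$ for which $Q(\theta_1\wedge\dots\wedge\theta_k)$ is false, and split off $\theta_k$. For (2), an assignment that satisfies a disjunction satisfies one of the disjuncts. ∎

## 3 The finite case

On finite templates, short prefixes suffice. The relation $H$ in the following proof is an A-shop in the terminology of [12].

**Proposition 4.** *Let $\mathcal B$ have $m$ elements. If $\vee$ breaks on $\mathcal B$, then it is broken by a sentence with prefix $Q=\exists x_1\dots x_m\,\forall y_1\dots y_{m^2}$. The dual statement holds for $\wedge$.*

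*Proof.* Let $B=[m]$. We may assume that some relation is non-empty. For $a\in B$ and an $m$-element set $J\subseteq[m^2]$, let $\delta_{a,J}$ be the conjunction of all atoms in the variables $x_1,\dots,x_m$ and $y_j$ ($j\in J$) that hold under $x_i\mapsto i$, $y_j\mapsto a$. By the pigeonhole principle, $Q\bigvee_{a,J}\delta_{a,J}$ is true.

Suppose that no sentence with prefix $Q$ breaks $\vee$. By Lemma 3(1), some $Q\delta_{a,J}$ is true. Let $g(1),\dots,g(m)$ witness the $x_i$, and let the $y_j$ with $j\in J$ enumerate $B$. This shows that
$$H=\{(i,g(i)):i\in B\}\cup(\{a\}\times B)$$
preserves every relation $R$: if $\bar c\in R$ and $(c_t,d_t)\in H$ for all $t$, then $\bar d\in R$.

It follows that any sentence $Q'\theta$ is true iff $\theta$ is satisfied by an assignment that gives every universal variable the value $a$. Indeed, Universal is free to play $a$ throughout. Conversely, Existential wins by playing the $g$-images of the values in such an assignment. By Lemma 3(2), $\vee$ does not break at all. ∎

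## 4 The infinite case

### 4.1 The Random Graph

Let $(V;E)$ be the Random Graph, and call a set of vertices *uniform* if it is a clique or an independent set. Let $S_\ell$ consist of the $\ell$-tuples that have a repeated entry or enumerate a uniform set. Write $\rho(k)$ for the least number such that every graph on that many vertices has a uniform $k$-set.

In [3], $\vee$ is broken on $(V;S_\ell)$ by a universal sentence with $\rho(\ell)$ variables. We show that no use of existential quantifiers or alternation avoids Ramsey numbers.

**Proposition 5.** *Let $\ell\ge4$. The least number of universal variables in a sentence that breaks $\vee$ on $(V;S_\ell)$ is at least $\rho(\ell-1)$ and at most $\rho(\ell-1)+\ell-1$.*

*Proof.* (Lower bound.) Let $Q$ have fewer than $\rho(\ell-1)$ universal variables, and choose a graph $G$ on these variables with no uniform $(\ell-1)$-set. Let $X$ be the set of assignments in which each universal variable differs in value from all earlier variables, and the universal variables induce $G$. By the extension property, Universal can force the play into $X$. So if $Q\theta$ is true, some member of $X$ satisfies $\theta$.

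Conversely, let $\alpha\in X$ satisfy $\theta$, and fix a vertex $c$. Existential plays a variable $x$ as follows. If $\alpha(x)=\alpha(y)$ for a universal variable $y$, which is then unique and precedes $x$, she copies $y$. Otherwise she plays $c$. Variables that are equal under $\alpha$ are equal in the resulting play.

Consider an atom that holds under $\alpha$. If its tuple has a repeated entry, the repetition persists. Otherwise it enumerates a uniform $\ell$-set, of which at most $\ell-2$ members are values of universal variables. Two of its variables are then played as $c$. In both cases the atom holds in the play. Hence $Q\theta$ is true, and Lemma 3(2) applies.

(Upper bound.) Let $m=\rho(\ell-1)+\ell-1$ and consider
$$\forall y_1\dots y_m\,\exists x\ \bigvee_{I,J}\big(S_\ell(\bar y_I,x)\wedge S_\ell(\bar y_J,x)\big),$$
where $I,J$ range over disjoint $(\ell-1)$-subsets of $[m]$. Colour each pair of indices by whether the corresponding vertices are adjacent. Two applications of Ramsey's theorem give disjoint monochromatic sets $I$ and $J$. If $\bar y_I$ and $\bar y_J$ share a vertex, Existential plays it. Otherwise she plays a new vertex, joined to all or none of $\bar y_I$ according to the colour of $I$, and likewise for $J$. So the sentence is true.

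Universal falsifies a single disjunct by playing distinct vertices such that neither $\bar y_I$ nor $\bar y_J$ is uniform, since $x$ would then have to occur in both. Now apply Lemma 3(1). ∎

Since $\rho(k)>2^{k/2}$ for $k\ge3$ [7], the number of variables needed is exponential in the arity.

### 4.2 Digraphs, and a fixed Ramsey structure

A *rule* consists of a number $n\ge2$ and a set $\mathcal T$ of $n\times n$ matrices over $\{0,1\}$. A $0/1$ matrix is *valid* if all its contiguous $n\times n$ submatrices belong to $\mathcal T$. Let $N(\mathcal T)$ be the least $h$ for which there is no valid $h\times h$ matrix, or $\infty$ if there is no such $h$. The following form of Berger's theorem [1] is derived in the appendix.

**Lemma 6.** *It is undecidable whether $N(\mathcal T)=\infty$, even for rules with $N(\mathcal T)>2n$.*

Fix a rule with $N:=N(\mathcal T)>2n$. We use binary symbols $<$ and $E$, a ternary symbol $P$ and a $4$-ary symbol $W$. Let $\mathcal K$ be the class of finite structures in which $<$ is a strict linear order and the following hold universally:

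- (A1) $E(u,v)\to E(v,v)$;
- (A2) $P(y,a,b)\to a<b$;
- (A3) $P(y,a,b)\wedge P(y,a,b')\wedge E(b,b')\to b=b'$.

This class does not depend on the rule. A *clique* is now a set $K$ with $K^2\subseteq E$, so its members have loops. A *$y$-path* is a sequence $c_1,\dots,c_m$ with $P(y,c_i,c_{i+1})$ for all $i<m$.

For $n$-tuples of variables $\bar a,\bar b$, let $C$ be the set of their entries and put
$$\gamma(x,y,\bar a,\bar b):=E(y,x)\wedge\bigwedge_{c\in C}E(x,c)\wedge\bigwedge_{c,d\in C}E(c,d).$$
A tuple $(x,y,\bar a,\bar b)$ is a *fault* if it satisfies $\gamma$, both $\bar a$ and $\bar b$ are $y$-paths, and the matrix of truth values
$$\big(W(x,y,a_i,b_j)\big)_{i,j\in[n]}$$
is not in $\mathcal T$. Let $\mathcal K_{\mathcal T}$ consist of the members of $\mathcal K$ that contain no fault.

**Lemma 7.** *The classes $\mathcal K$ and $\mathcal K_{\mathcal T}$ are the ages of finitely bounded homogeneous ordered Ramsey structures $\mathcal A$ and $\mathcal A_{\mathcal T}$, respectively.*

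*Proof.* Both classes are defined by universal sentences. In a violation of (A1)–(A3), and in a fault, any two distinct elements occur together in a tuple of $E$ or $P$. For $y$ and an entry of $\bar a$ or $\bar b$, this uses $n\ge2$.

To amalgamate two structures over their intersection, take their union and extend the two orders to a linear order. By the observation just made, any violation or fault lies within one of the two structures. So both classes have limits.

The Nešetřil–Rödl theorem [13] states that the finite linearly ordered structures embedding no member of a family $\mathcal F$ form a Ramsey class, provided that in each member of $\mathcal F$ any two elements occur together in a tuple of a relation other than the order. The same observation shows that it applies here. ∎

The Ramsey property strengthens our conclusions but is not used in their proofs. We study two templates.

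- The digraph $\mathcal D_{\mathcal T}$ is the $\{E\}$-reduct of $\mathcal A_{\mathcal T}$.
- The structure $\mathcal B_{\mathcal T}=(A;E,R)$ is the first-order reduct of $\mathcal A$ in which $R$ consists of the tuples that satisfy $\gamma$ and are not faults.

Presentations of both can be computed from the rule. Since $\mathcal A_{\mathcal T}$ has no faults, the definition of $R$ is equivalent there to $\gamma$. We therefore read $R$ as an abbreviation for $\gamma$ on $\mathcal D_{\mathcal T}$, and treat the two templates together. In Lemmas 8–12, $(\mathcal G,\mathcal B)$ is either $(\mathcal A_{\mathcal T},\mathcal D_{\mathcal T})$ or $(\mathcal A,\mathcal B_{\mathcal T})$.

We begin with the moves of the two players.

**Lemma 8.** *Let $F$ be a finite subset of $\mathcal G$, and let $c_1<\dots<c_m$ be elements of $F$, where $m\ge0$. There is $y\notin F$ that occurs in no $E$-tuple within $F\cup\{y\}$ and for which $c_1,\dots,c_m$ is a $y$-path.*

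*Proof.* Extend $F$ by a new greatest element $y$, adding the tuples $P(y,c_i,c_{i+1})$ and no other tuples of $E$, $P$ or $W$. Axioms (A1) and (A2) clearly hold. Axiom (A3) holds because $y$ occurs in $P$ only as first entry, and $P(y,\cdot,\cdot)$ is a partial function. No fault contains $y$, since every entry of a fault occurs in an $E$-tuple. Apply the extension property. ∎

We call such a $y$ *isolated over $F$*. It has no loop, so by (A1) no element $u$ of $\mathcal G$ satisfies $E(u,y)$.

**Lemma 9.** *Let $F$ be a finite subset of $\mathcal G$ and let $K\subseteq F$ be a clique. Suppose that, for every $y\in F$, every $y$-path in $K$ has fewer than $N$ vertices; this holds in particular if $|K|<N$. Then there is an element $x$, greater than all elements of $F$, such that:*

1. *$E(u,x)$ holds for all $u\in F$, and $K\cup\{x\}$ is a clique;*
2. *$x$ occurs in no $P$-tuple within $F\cup\{x\}$;*
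3. *$x$ occurs in no fault within $F\cup\{x\}$.*

*Proof.* Let $y\in F$ and $a\in K$. Since $K$ is a clique, (A3) allows at most one $b\in K$ with $P(y,a,b)$, and (A2) gives $a<b$. Hence there is a unique maximal $y$-path in $K$ starting at $a$. Let $\lambda_y(a)$ be its number of vertices.

Choose a finite $h<N$ that bounds all the $\lambda_y(a)$, and a valid $h\times h$ matrix $M$. Put $p_y(a)=h+1-\lambda_y(a)\in[h]$. For $a,b\in K$,
$$P(y,a,b)\ \text{ implies }\ p_y(b)=p_y(a)+1.\tag{$*$}$$

Extend $F$ by a new greatest element $x$, adding only the following tuples of $E$, $P$ and $W$:

- $E(u,x)$ for $u\in F\cup\{x\}$;
- $E(x,a)$ for $a\in K$;
- $W(x,y,a,b)$ for those $y\in F$ and $a,b\in K$ with $M(p_y(a),p_y(b))=1$.

Axiom (A1) holds because $x$ and the members of $K$ have loops. No $P$-tuple contains $x$, so (A2) and (A3) still hold. Properties (1) and (2) are immediate.

Suppose that a fault contains $x$. Every entry of a fault other than the first occurs in a $P$-tuple. So the fault is $(x,y,\bar a,\bar b)$ with $y,\bar a,\bar b$ in $F$. By $\gamma$, the entries of $\bar a$ and $\bar b$ lie in $K$. By $(*)$, its matrix is a contiguous $n\times n$ submatrix of $M$ and so belongs to $\mathcal T$, a contradiction. This proves (3). The extension therefore lies in the age of $\mathcal G$, and is realised in $\mathcal G$. ∎

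Given a prefix, call an atom $E(u,v)$ *good* if $v$ is existential and $u$ is either existential or quantified before $v$. Call an $R$-atom good if all atoms of the corresponding instance of $\gamma$ are good.

**Lemma 10.** *Let $Q$ have at most $N$ existential blocks (no restriction if $N=\infty$). Then $\mathcal B\models Q\theta$ iff $\theta$ evaluates to true when the good atoms are set to true and all others to false.*

*Proof.* Since $\theta$ is monotone in its atoms, it suffices to show that Universal can falsify all atoms that are not good, and that Existential can satisfy all good atoms.

Universal always plays an element isolated over those played so far. Then $E(u,v)$ fails whenever $v$ is universal. It also fails whenever $u$ is universal and quantified after $v$. This covers every $E$-atom that is not good. An $R$-atom that is not good implies such an $E$-atom, so it fails too.

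At the start of each of her blocks, Existential applies Lemma 9. She takes $F$ to be the set of all elements played so far, and $K$ to be the set of elements she has played herself. She assigns the resulting element to every variable of the block. By induction, $K$ is a clique with fewer than $N$ elements, so the lemma applies. By property (1), all good $E$-atoms hold.

Let $R(x,y,\bar a,\bar b)$ be good. Its instance of $\gamma$ holds, so it remains to exclude a fault. The variables $x,\bar a,\bar b$ are existential, and $y$ is existential or precedes $x$. Hence the last-quantified variable of the atom is existential. Its value $z$ was supplied by Lemma 9 for a set $F$ such that $F\cup\{z\}$ contains the values of all variables of the atom. By property (3), the tuple is not a fault. ∎

When $N$ is finite, one further block breaks both connectives. Put
$$Q:=\forall y_1\exists x_1\dots\forall y_N\exists x_N\,\forall y\,\exists x$$
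and
$$\psi:=\bigwedge_{i\in[N]}E(y_i,x_i)\ \wedge\bigwedge_{\bar a,\bar b\in\{x_1,\dots,x_N\}^n}R(x,y,\bar a,\bar b).$$

**Lemma 11.** *If $N$ is finite, then $Q\psi$ is false on $\mathcal B$, and a sentence with prefix $Q$ breaks $\wedge$.*

*Proof.* Universal plays each $y_i$ isolated over the earlier moves. To satisfy $E(y_i,x_i)$, Existential must choose $x_i$ different from $x_1,\dots,x_{i-1}$. Universal sorts her $N$ distinct moves as $c_1<\dots<c_N$ and uses Lemma 8 to choose $y$ so that they form a $y$-path.

Suppose some $x$ now satisfies $\psi$. If $\bar a$ and $\bar b$ are runs of $n$ consecutive elements of this path, then $(x,y,\bar a,\bar b)$ satisfies $\gamma$ and is not a fault, so its matrix is in $\mathcal T$. Thus $\big(W(x,y,c_i,c_j)\big)_{i,j\in[N]}$ is valid, contrary to the definition of $N$.

Each displayed conjunct of $\psi$ consists of good atoms and involves at most $2n+1\le N$ existential variables. After deleting vacuous quantifiers, Lemma 10 shows that it is true under $Q$. Apply Lemma 3(1). ∎

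**Lemma 12.** *If $N$ is finite, then a sentence with $N+1$ existential blocks breaks $\vee$ on $\mathcal B$.*

*Proof.* Obtain $Q'$ from $Q$ by replacing $\exists x_N$ with $\exists x_N\exists x_N'$. Obtain $\psi'$ from $\psi$ by substituting $x_N'$ for $x_N$. By Lemma 11, both $Q'\psi$ and $Q'\psi'$ are false. We show that Existential wins $Q'(\psi\vee\psi')$.

She uses Lemma 9 throughout, always taking $F$ to be the set of all elements played so far. For $x_i$ she takes $K=\{x_1,\dots,x_{i-1}\}$, and for $x_N'$ she takes $K=\{x_1,\dots,x_{N-1}\}$. Then $x_1<\dots<x_N<x_N'$, and the atoms $E(y_i,x_i)$, $E(y_N,x_N')$ and $E(x_N,x_N')$ hold. Both
$$K_1=\{x_1,\dots,x_{N-1},x_N\}\quad\text{and}\quad K_2=\{x_1,\dots,x_{N-1},x_N'\}$$
are cliques.

Let Universal play $y$, and let $u$ be any element played so far. By (A2), a $u$-path with $N$ vertices in $K_1$ requires $P(u,x_{N-1},x_N)$, and one in $K_2$ requires $P(u,x_{N-1},x_N')$.

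If $u$ was played before $y$, then neither tuple is present. Property (2) for $x_N'$ excludes the second, and excludes the first when $u=x_N'$. Property (2) for $x_N$ excludes the first in all other cases. If $u=y$, then at most one of the two tuples is present, by (A3) and $E(x_N,x_N')$.

So the hypothesis of Lemma 9 holds for at least one of $K_1$ and $K_2$, and Existential plays the resulting $x$. By properties (1) and (3), all $R$-conjuncts of $\psi$, or of $\psi'$ respectively, hold. ∎

**Theorem 13.** *Let $\mathcal T$ be a rule with $N=N(\mathcal T)>2n$, and let $\mathcal B$ be $\mathcal D_{\mathcal T}$ or $\mathcal B_{\mathcal T}$.*

- *If $N=\infty$, then neither connective breaks and $\mathrm{MC}(\mathcal B)$ is in Logspace.*
- *If $N$ is finite, then $\mathrm{MC}(\mathcal B)$ is Pspace-complete, but its restriction to sentences with at most $N$ existential blocks is in Logspace. For each of $\wedge$ and $\vee$, the least number of existential blocks in a breaking sentence is exactly $N+1$.*

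*Proof.* Lemma 10 reduces sentences with at most $N$ existential blocks to the evaluation of Boolean formulas, which is in Logspace [6]. Goodness of an atom depends only on the atom and the prefix, so no such sentence breaks a connective. For finite $N$, the remaining claims follow from Lemmas 11, 12 and 2, and Proposition 1. ∎

**Theorem 14.** *Consider either of the following classes of templates, given by presentations:*

1. *the first-order reducts with two relations of the fixed finitely bounded homogeneous ordered Ramsey structure $\mathcal A$;*
2. *the digraphs that are reducts of finitely bounded homogeneous ordered Ramsey structures.*

*No algorithm distinguishes the templates with $\mathrm{MC}(\mathcal B)$ in Logspace from those with $\mathrm{MC}(\mathcal B)$ Pspace-complete. Moreover, no algorithm halts on exactly those templates of the class for which $\mathrm{MC}(\mathcal B)$ is in Logspace. It is also undecidable whether $\wedge$ breaks, and whether $\vee$ breaks.*

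*Proof.* The two outcomes in Theorem 13 exclude each other, by the space hierarchy theorem. The undecidability claims therefore follow from Lemma 6. The rules with $N(\mathcal T)$ finite are recursively enumerable. By Lemma 6, those with $N(\mathcal T)=\infty$ are not, which gives the remaining claim. ∎

**Corollary 15.** *For every computable function $f$, each of the two classes contains a template $\mathcal B$, with a presentation of some length $s$, such that $\mathrm{MC}(\mathcal B)$ is Pspace-complete, while the sentences with at most $f(s)$ existential blocks break neither connective and can be evaluated in Logspace.*

*Proof.* Let $s$ be the length of the presentation computed from $\mathcal T$. If $N(\mathcal T)\le f(s)$ held whenever $N(\mathcal T)$ is finite, we could decide whether $N(\mathcal T)=\infty$ by inspecting all matrices of side at most $f(s)$. So $f(s)<N(\mathcal T)<\infty$ for some rule with $N(\mathcal T)>2n$, and Theorem 13 applies. ∎

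### 4.3 Seven copies of $(\mathbb Q;=)$

For the border between NP and Pspace, a much simpler homogeneous structure is enough. Let $\Sigma=\{a,a^{-1},b,b^{-1}\}$ and $I=\Sigma\cup\{0,1,*\}$. Let $\mathcal E$ have domain $\mathbb Q\times I$, a unary relation for each of the seven copies $\mathbb Q\times\{i\}$, and the equivalence relation of having the same first coordinate.

An isomorphism between finite substructures of $\mathcal E$ is induced by a finite partial injection of $\mathbb Q$, so $\mathcal E$ is homogeneous. It is finitely bounded: its age consists of the finite $I$-coloured equivalence relations in which no class repeats a colour.

By the Novikov–Boone theorem and the Higman–Neumann–Neumann embedding theorem, there is a finitely presented group $\Gamma$ on two generators $a,b$ with undecidable word problem [11, Chapter IV]. Let $\Pi$ consist of its non-empty defining relators, their inverses, and the words $ss^{-1}$ for $s\in\Sigma$. A word equals $1$ in $\Gamma$ iff it can be turned into the empty word $\varepsilon$ by inserting and deleting members of $\Pi$.

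Put $U=\mathbb Q\times\{0,1\}$ and $T=\mathbb Q\times\{*\}$, and let $Z$ be the complement of $U$. A *link* is a pair of one of three kinds:

- $((q,i),(q,1-i))$ with $i\in\{0,1\}$;
- $((q,s),(q',s^{-1}))$ with $s\in\Sigma$, called an *$s$-link from $q$ to $q'$*;
- a pair of elements of $T$.

Let $L$ be the set of links. For a non-empty word $u=s_1\dots s_m$, a sequence of $m$ links is a *$u$-walk* if there are $q_0,\dots,q_m$ such that the $i$th link is an $s_i$-link from $q_{i-1}$ to $q_i$. The walk is *closed* if $q_0=q_m$ and *open* otherwise. Define two $2m$-ary relations:

- $C_u$ contains all sequences of $m$ links except the open $u$-walks;
- $O_u$ contains all sequences of $m$ links except the closed $u$-walks.

For a non-empty word $w$, let
$$\mathcal C_w=\big(\mathbb Q\times I;\ Z,\ L,\ (C_r)_{r\in\Pi},\ O_w\big).$$
This is a first-order reduct of $\mathcal E$, with a presentation computable from $w$.

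**Lemma 16.** *If $w\ne1$ in $\Gamma$, then $\vee$ does not break on $\mathcal C_w$, and $\mathrm{MC}(\mathcal C_w)$ is in NP.*

*Proof.* The group $\Gamma$ is countably infinite, so we may identify the sets $\mathbb Q$ and $\Gamma$. Call a link *genuine* unless it is an $s$-link from $g$ to some $g'\ne gs$. The reverse of a genuine link is genuine, and every element is the first entry of a genuine link. A $u$-walk made of genuine links leads from some $g$ to $gu$. Hence each $C_r$, and $O_w$, contains all sequences of genuine links of the appropriate length.

Define a map $e$ on the domain as follows. For each $q\in\mathbb Q$, let $(e(q,0),e(q,1))$ be a genuine link, chosen so that every genuine link is used for infinitely many $q$. On $Z$, let $e$ be constant with value in $T$. Then $e$ preserves $Z$ and maps every link to a genuine link, so it is an endomorphism of $\mathcal C_w$. Every element equals $e(q,0)$ for infinitely many $q$.

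Given a prefix $Q$, call an assignment *fresh* if each universal variable receives a value $(q,0)$, where $q$ is not the first coordinate of any earlier value. We claim that $Q\theta$ is true iff some fresh assignment satisfies $\theta$. The forward direction holds because Universal can force the play to be fresh.

Conversely, let the fresh assignment $\alpha$ satisfy $\theta$. During the game, Existential builds a finite partial injection $\pi$ of $\mathbb Q$, acting on first coordinates, such that each variable $v$ played so far has the value $e(\pi\alpha(v))$. At an existential variable, she extends $\pi$ if necessary and plays this value. At a universal variable with $\alpha(v)=(q,0)$, the value $\pi(q)$ is not yet defined. She sets it to an unused $q'$ for which $e(q',0)$ is Universal's move. At the end, $\pi$ extends to a permutation of $\mathbb Q$, which induces an automorphism. So $\pi\alpha$ satisfies $\theta$, and hence so does $e\pi\alpha$.

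By the claim and Lemma 3(2), $\vee$ does not break. For a sentence with $m$ variables it suffices to guess a fresh assignment with first coordinates in $[m]$, so the problem is in NP. ∎

**Lemma 17.** *If $w=1$ in $\Gamma$, then $\vee$ breaks on $\mathcal C_w$.*

*Proof.* Take words $w=w_0,w_1,\dots,w_k=\varepsilon$, each obtained from its predecessor by inserting or deleting a member of $\Pi$. Let $m$ exceed all their lengths. Let $Q$ consist of the quantifiers $\forall y_u\exists x_u$, for all non-empty words $u$ of length at most $m$, with shorter words first.

Let $\psi_1$ be the conjunction of all atoms $L(y_u,x_u)$ and of all atoms of the relations $C_r$ and $O_w$ whose argument is a sequence of pairs $(y_u,x_u)$. Let $\psi_2=\bigvee_u Z(y_u)$.

Universal falsifies $\psi_2$ by staying in $U$. If he stays in $U$, however, Existential satisfies $\psi_1$ by answering each $(q,i)$ with $(q,1-i)$. So $Q\psi_2$ is false and $Q(\psi_1\vee\psi_2)$ is true. It remains to show that $Q\psi_1$ is false.

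Put $q_\varepsilon=0$. Universal plays $y_{us}=(q_u,s)$. To satisfy $L$, Existential must answer with an element $x_{us}=(q_{us},s^{-1})$, and this defines $q_{us}$. Suppose that $\psi_1$ holds at the end. Then:

1. $q_w\ne q_\varepsilon$, by $O_w$.
2. $q_{ur}=q_u$ whenever $r\in\Pi$ and $|ur|\le m$, by $C_r$.
3. If $q_u=q_{u'}$ and $|u|,|u'|\le m-2$, then $q_{us}=q_{u's}$ for all $s\in\Sigma$.

To see (3), note that by (2) the pair indexed by $uss^{-1}$ is an $s^{-1}$-link from $q_{us}$ to $q_u$. The pair indexed by $u's$ is an $s$-link from $q_{u'}=q_u$ to $q_{u's}$. Together they form an $s^{-1}s$-walk, which must be closed.

Now let $urv$ and $uv$ have length less than $m$, where $r\in\Pi$. Starting from (2) and applying (3) to each letter of $v$ gives $q_{urv}=q_{uv}$. Hence $q_{w_0}=\dots=q_{w_k}$, contradicting (1). ∎

**Theorem 18.** *The problem $\mathrm{MC}(\mathcal C_w)$ is NP-complete if $w\ne1$ in $\Gamma$, and Pspace-complete if $w=1$. For first-order reducts $\mathcal B$ of $\mathcal E$, it is undecidable whether $\vee$ breaks, and whether $\wedge$ breaks. Unless NP = Pspace, it is also undecidable whether $\mathrm{MC}(\mathcal B)$ is in NP, and whether it is in co-NP.*

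*Proof.* Every element is the first entry of a link, but distinct elements of $U$ have distinct, unique partners. So $\forall y\forall y'\exists x\,(L(y,x)\wedge L(y',x))$ breaks $\wedge$ on every $\mathcal C_w$. The first claim now follows from Lemmas 2, 16 and 17, and Proposition 1. The claims about $\vee$ and NP follow from the same lemmas and the choice of $\Gamma$. Those about $\wedge$ and co-NP follow by duality. ∎

## 5 Final remarks

In Corollary 15, digraphs cannot be replaced by undirected graphs.

**Proposition 19.** *Let $\mathcal B$ be an undirected graph, possibly infinite and with loops. If some sentence breaks $\wedge$ or $\vee$ on $\mathcal B$, then some sentence with at most two blocks breaks $\wedge$ or $\vee$.*

*Proof.* Suppose that no sentence with at most two blocks breaks a connective. Fix a prefix $Q$, and call an atom $\alpha$ *winnable* if $Q\alpha$ is true. We show that Existential can satisfy all winnable atoms at once. By duality, Universal can falsify all the others at once, and it follows that no sentence with prefix $Q$ breaks a connective.

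Winnable atoms without existential variables hold under every assignment. If some vertex is adjacent to all vertices, itself included, Existential always plays it. If some vertex has no neighbour, then no atom with one variable of each kind is winnable. The winnable atoms with only existential variables can then be satisfied together, by Lemma 3(1).

In the remaining case, no atom is winnable whose earlier variable is existential and whose later variable is universal. Lemma 3(1), applied to the prefixes $\forall y_1\dots y_m\exists x$, shows that every finite set has a common neighbour. It also shows that this neighbour can be chosen with a loop, if any vertex has one. Existential always plays such a neighbour of the vertices played so far. ∎

We leave two questions. The structure $\mathcal E$ has a binary signature, whereas $\mathcal A$ has a relation of arity four. Is membership of $\mathrm{MC}(\mathcal B)$ in Logspace decidable for first-order reducts of finitely bounded homogeneous structures with a binary signature? And what is the least number of copies of $(\mathbb Q;=)$ for which the breaking of $\vee$ is undecidable? We have not tried to optimise the number seven.

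## Appendix

**Proof of Lemma 2.** Let $Q(\theta_1\wedge\theta_2)$ break $\wedge$ and let $Q'(\eta_1\vee\eta_2)$ break $\vee$. Take a prenex quantified Boolean formula in which only variables are negated. Replace each $\exists p$ by a fresh copy of $Q$, and the literals $p,\neg p$ by the corresponding copies of $\theta_1,\theta_2$. Treat each $\forall p$ in the same way, using $Q'$ and $\eta_1,\eta_2$.

Suppose that the Boolean formula is true. In a copy of $Q$, Existential satisfies the formula for the literal chosen by her Boolean strategy. In a copy of $Q'$, she satisfies $\eta_1\vee\eta_2$ and regards a true disjunct as Universal's Boolean move. Every true literal is then represented by a true formula, so she wins by monotonicity. If the Boolean formula is false, Universal dually ensures that every false literal is represented by a false formula.

This proves Pspace-hardness. Boolean formulas with only one kind of quantifier need only one of the two gadgets, and give the other two claims. ∎

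**Proof of Lemma 6.** Berger [1] proved that it is undecidable whether a finite set of Wang tiles tiles the plane. Given tiles $1,\dots,k$, encode tile $t$ by the row $11\,0^t\,1\,0^{k+1-t}$, of length $d=k+4$. In a concatenation of codes, $11$ occurs only at the start of a code. Put $n=2d$. Let $\mathcal T$ consist of the contiguous $n\times n$ submatrices of the encodings of correctly tiled rectangles with $n$ rows and three columns.

A tiling of the plane gives valid matrices of every size. Conversely, if there are valid matrices of every size, then by compactness there is a valid array indexed by $\mathbb Z^2$. The word $11$ occurs in one of its rows. An $n\times n$ window whose top row begins with $11$ encodes a correctly tiled rectangle with $n$ rows and two columns. So $11$ also occurs one row below, and $d$ positions to the right. By induction we obtain a correct tiling of a quadrant, and by compactness one of the plane.

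Finally, the condition $N(\mathcal T)>2n$ is decidable, and $N(\mathcal T)$ is finite whenever it fails. Restricting to the rules that satisfy it therefore preserves undecidability. ∎
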